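# A Lyapunov-Exponent Threshold for the Size of Neural Performance-Boosting Controllers on Typical Smooth Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Internal Model Control (IMC) represents every stability-preserving controller of a stable nonlinear plant by one stable operator. In practice, this operator is a Recurrent Equilibrium Network (REN) driven by reconstructed disturbances. We ask how large the network must be to reproduce a given stabilizing state feedback over $T$ steps. We consider ReLU RENs, an exact internal model, and exponentially stable, bi-Lipschitz $C^r$ plants on $\mathbb R^n$ ($r\ge2$) with additive inputs and Gaussian noise. The answer depends on the top Lyapunov exponent $\lambda$ of the open-loop Jacobians along the desired closed-loop trajectories. If $\lambda<0$, one network meets a given tolerance at all horizons, even when the plant is not contracting. If $\lambda>0$ and a detectability condition holds, then for almost every plant drawn from an arbitrarily small random perturbation, the least size is exponential in $T$. Its rate tends to exactly $n\lambda/(2r)$ as the tolerance vanishes. The loss can be nearly total. On some planar plants, a memoryless IMC operator reduces the mean-square state by an arbitrarily large factor, while RENs of subexponential size cannot reduce it by one percent over long horizons.

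## I. Introduction

Neural controllers are much easier to train when every value of their weights gives a stable closed loop. Furieri, Galimberti and Ferrari-Trecate [1] obtain this property for stable nonlinear plants. Their controller reconstructs the disturbance with a copy of the plant and passes it through a free stable operator $\mathcal M$. They prove that every stability-preserving policy has this form, and they learn $\mathcal M$ as a REN [2].

With an exact model, this architecture opens the loop: $\mathcal M$ sees the disturbances but never the effect of its own errors on the state. This is harmless for stability, but it may matter for approximation. We study the following question: *how large must the network be to do the work of a simple state feedback over a horizon $T$?*

For linear time-invariant plants, a short disturbance-feedback filter approximates any stabilizing linear state feedback [3, Lemma 5.2]. RENs approximate contracting and Lipschitz operators [4], and such operators describe the contracting and Lipschitz closed loops of a contracting base loop [5, Theorem 2]; see [6] for a recent tutorial. These results concern plants that forget small input errors, which the stability assumption of [1] does not guarantee. On the negative side, linear disturbance feedback and linear state feedback are incomparable on time-varying linear plants [7]. For nonlinear plants, [8] observes that a disturbance-feedback policy may have difficulty recovering a state feedback. It proposes a larger class of magnitude and direction (MAD) policies and compares the two numerically. We know of no earlier lower bound on the size of the network in [1].

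Lyapunov exponents govern related phenomena elsewhere. They decide whether driven systems synchronize [9]–[11], limit open-loop control [12], and make long-horizon training losses rough [13]. Errors can also compound exponentially in imitation learning [14], and metric entropy limits the approximation of fading-memory systems [15]. Our question is different. The model is known, the target can be memoryless, and the weights are arbitrary real numbers. The controller may also correct its errors later, or sacrifice some time steps to resynchronize the plant. A lower bound must exclude all such strategies.

### A. Contributions

Section II states the problem for ReLU RENs and exponentially stable, bi-Lipschitz $C^r$ plants with additive inputs and Gaussian noise. It also defines the exponent $\lambda$ of a Lipschitz, exponentially stabilizing feedback.

Section III shows that a size independent of $T$ suffices when $\lambda<0$, and that size $\exp((n\lambda^+/(2r)+o(1))T)$ always suffices. Section IV contains the main result. Under a detectability assumption, this rate is exact in the limit of small tolerance, for almost every plant in a random perturbation model.

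Section V gives plants on which RENs of subexponential size achieve almost no boosting, although the optimal $\mathcal M$ is memoryless and Lipschitz. A MAD policy of fixed size is nearly optimal on the same plants, so the two architectures are exponentially separated.

### B. Notation

We write $x_{t:0}=(x_0,\dots,x_t)$, and $\mathcal L_p$ for the causal operators mapping $\ell_p$ into $\ell_p$. All operators are Borel. The Euclidean norm is $|\cdot|$, and $\lambda^+=\max(\lambda,0)$. Probability measures carry the Prokhorov metric, and TV denotes total variation distance. Constants $C$ do not depend on $T$.

Fix an integer $r\ge2$. Let $\mathcal C^r$ be the space of $C^r$ maps $f:\mathbb R^n\to\mathbb R^n$ with $f(0)=0$ and finite norm $\max_{1\le i\le r}\sup_x\|D^if(x)\|$. We call $f$ *irreducible* if no subspace other than $\{0\}$ and $\mathbb R^n$ is invariant under all the matrices $Df(x)$.

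## II. The Realization Problem

Consider the plant
$$x_t=f(x_{t-1})+Bu_{t-1}+w_t,\qquad x_0=w_0,\tag{1}$$
where $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Performance is evaluated with independent standard Gaussian $w_t$. The controller of [1] is
$$\widehat w_t=x_t-f(x_{t-1})-Bu_{t-1}=w_t,\qquad u_t=\mathcal M_t(\widehat w_{t:0}).\tag{2}$$

A *REN* is an operator $\mathcal M$ of the form
$$(\xi_t,z_t,u_t)=W\,(\xi_{t-1},\operatorname{ReLU}(z_t),w_t)+b_t,\qquad \xi_{-1}=0.\tag{3}$$
We require well-posedness: if $D_{11}$ is the central block of $W$, then $z=D_{11}\operatorname{ReLU}(z)+c$ has exactly one solution for each $c$. The *size* of the REN is $\dim\xi+\dim z$ plus the number of nonzero entries of $W$. The biases $b_t$ may vary with time and are not counted.

Our constructions use *finite-memory* RENs $u_t=\Psi(w_t,\dots,w_{t-H})$. Here $\Psi$ is a feedforward ReLU network with $\Psi(0)=0$, and $w_t=0$ for $t<0$. They have the form (3) with $\xi$ a shift register. They are contracting, Lipschitz, and in every $\mathcal L_p$.

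Let $\kappa:\mathbb R^n\to\mathbb R^m$ be the desired feedback, and put $f_\kappa=f+B\kappa$.

**Assumption 1.** We have $f\in\mathcal C^r$ and $|f(x)-f(y)|\ge|x-y|/L$ for some $L$. The map $\kappa$ is Lipschitz with $\kappa(0)=0$. The origin is globally exponentially stable for both $f$ and $f_\kappa$.

For $F\in\{f,f_\kappa\}$, some iterate satisfies $|F^k(y)|\le|y|/2$. By Lipschitz continuity, there is then $\vartheta<1$ such that the solutions of $y_t=F(y_{t-1})+v_t$, $y_0=v_0$, obey
$$|y_t|\le C\sum_{i\le t}\vartheta^{t-i}|v_i|.\tag{4}$$
So the plant is $\ell_p$-stable, and by [1, Theorem 1] some $\mathcal M\in\mathcal L_p$ reproduces $\kappa$ exactly.

**Problem 1 (Realization).** Determine the least integer $N_\varepsilon(T)\ge1$ for which a REN in $\mathcal L_2$ of size at most $N_\varepsilon(T)$ achieves
$$D_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E|u_t-\kappa(x_t)|^2\le\varepsilon .$$

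Suppose that $\kappa$ solves an average-cost Bellman equation whose residual at $(x,u)$ lies between two positive multiples of $|u-\kappa(x)|^2$. By telescoping, the excess average cost, with the relative value function as terminal cost, lies between the same multiples of $D_T$.

### A. The conditional Lyapunov exponent

The chain $X_t=f_\kappa(X_{t-1})+w_t$ has a positive transition density $p(x,\cdot)$, and bounded moments by (4). It therefore has a unique invariant law $\pi$ and is mixing. Let $\mathbb P_x$ and $\mathbb P_\pi$ be the laws of $(X_1,X_2,\dots)$ when $X_0=x$ and $X_0\sim\pi$. These laws are mutually absolutely continuous. Since $\sup_{|x|\le R}p(x,\cdot)$ is integrable, for each $R$ we have
$$\sup_{|x|\le R}\mathbb P_x(E)\to0\quad\text{as }\mathbb P_\pi(E)\to0.\tag{5}$$

Put $A_{t:i}=Df(X_t)\cdots Df(X_i)$, with empty products equal to $I$, and define
$$\lambda=\lambda(f,\kappa)=\lim_{t\to\infty}\tfrac1t\log\|A_{t:1}\|.$$
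By the subadditive ergodic theorem, the limit exists almost surely and in mean, and it is a finite constant. The trajectory is that of the closed loop, while the Jacobians are those of the open loop. This is a conditional exponent in the sense of [9].

**Lemma 1.** Let Assumption 1 hold and let $\eta>0$.

(a) If $\alpha>\lambda$, then almost surely, for all large $T$, we have $\|A_{t:i}\|\le e^{\eta T+\alpha(t-i)}$ whenever $1\le i\le t\le T$.

(b) If $f$ is irreducible, then $\inf_{|v|=1}\mathbb P_\pi\big(|A_{H:1}v|\ge e^{(\lambda-\eta)H}\big)\to1$ as $H\to\infty$.

*Proof.* (a) Choose $H$ with $\mathbb E_\pi\log\|A_{H:1}\|<\alpha H$, and split time into blocks of length $H$. By the ergodic theorem, the partial sums of the logarithmic block norms differ from their means by $o(T)$, uniformly up to time $T$. Submultiplicativity gives the claim, since incomplete blocks contribute a bounded factor.

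(b) We follow Furstenberg and Kifer [16]. The variables $H^{-1}\log|A_{H:1}v|$ are bounded, and they are at most $H^{-1}\log\|A_{H:1}\|\to\lambda$. So it suffices to exclude a sequence of pairs $(H,v)$, $H\to\infty$, along which their means are at most some $\lambda'<\lambda$.

Given such a sequence, average the laws of the Feller chain $(X_i,A_{i-1:1}v/|A_{i-1:1}v|)$ over $i\le H$. The first marginal is $\pi$, so a weak limit exists. It is invariant, and the mean of $\log|Df(x)v|$ under it is at most $\lambda'$. The ergodic theorem, applied to a suitable ergodic component, and the equivalence of the laws $\mathbb P_x$ show that the subspace
$$V=\{v:\ \limsup_t t^{-1}\log|A_{t:1}v|\le\lambda'\ \ \mathbb P_\pi\text{-a.s.}\}$$
is nonzero. Conditioning on $X_1=x$ gives $Df(x)V\subset V$ for almost every $x$, and hence for all $x$. Thus $V=\mathbb R^n$, which contradicts $\lambda'<\lambda$. ∎

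## III. Realizing State Feedback with RENs

**Theorem 1.** Let Assumption 1 hold and let $\varepsilon>0$.

1. If $\lambda<0$, one finite-memory REN satisfies $\sup_t\mathbb E|u_t-\kappa(x_t)|^2\le\varepsilon$. In particular, $\sup_TN_\varepsilon(T)<\infty$.
2. In all cases, $\limsup_T T^{-1}\log N_\varepsilon(T)\le n\lambda^+/(2r)$.

*Proof of 1).* The controller simulates the desired closed loop and occasionally restarts the simulation.

*Step 1: the plant synchronizes with the simulation.* The argument is of the type used in [11]. Let $X_0=0$ and $Y_t=f(Y_{t-1})+B\kappa(X_{t-1})+w_t$. We claim that, for each $R$,
$$\sup_{|Y_0|\le R}|Y_t-X_t|\to0\quad\text{almost surely.}\tag{6}$$
Note that $Y_{t+1}-X_{t+1}=f(Y_t)-f(X_t)$. Choose $H$ and $\eta>0$ with $\mathbb E_\pi\log(\|A_{H:1}\|+\eta)<0$. While $|Y_t-X_t|$ is below a fixed small constant, $H$ steps multiply it by at most $\|A_{t+H-1:t}\|+\eta$. The products of these factors tend to zero almost surely. Hence all $Y_1$ within a positive random distance of $X_1$ synchronize, uniformly. By (5), there is $\delta_1>0$ such that, if $|X_0|\le\delta_1$, then all $|Y_0|\le\delta_1$ synchronize with probability at least $1/2$.

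Let $R_t=|X_t|+\sup_{|Y_0|\le R}|Y_t|$. By (4) and Fatou's lemma, $\liminf R_t<\infty$ almost surely. Also by (4), a long run of small disturbances brings $R_t$ from any level $R'$ to below $\delta_1$. So whenever $R_t\le R'$, the conditional probability of (6) is at least a positive constant depending only on $R'$. Lévy's zero–one law proves (6).

*Step 2: the network.* Fix $h\in(0,1]$. Call $t$ a *reset* if $|w_t|\le h$, and let $q$ be the probability of this event. Negative times are resets, with all signals zero. Set $\widehat x_t=0$ at resets and $\widehat x_t=f_\kappa(\widehat x_{t-1})+w_t$ otherwise. By (4), each moment of $\widehat x_t$ is bounded uniformly in $t$ and $h$.

For every $\omega\in(0,1]$, some finite-memory REN satisfies $\sup_t\mathbb E|u_t-\kappa(\widehat x_t)|^4\le\omega$. To see this, replace $\kappa(\widehat x_t)$ by zero when the last $H'$ steps contain no reset. For large $H'$ the change is small in $L^4$, and the result is a fixed function of a window of disturbances. Approximate this function by a ReLU network in $L^4$ of the sum of the finitely many laws of zero-padded windows, including the point mass at zero. Then subtract the value at zero. By (4), the resulting state has $\mathbb E|x_t|^4\le C$, uniformly in $t,h,\omega$.

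*Step 3: the error.* Fix $\eta>0$ and $R>1$. Let $\beta_k\to0$ be the probability that the supremum in (6) exceeds $\eta$ at time $k$. Let $t-K$ be the last reset up to time $t$. Let $Y$ be the plant trajectory started at $x_{t-K}$ and driven by $\kappa(\widehat x)$. For every $H$,
$$\mathbb P(|x_t-\widehat x_t|>2\eta)\le\frac{C}{(R-1)^4}+\sum_{k\ge0}q\min\{(1-q)^k,\beta_k\}+(1-q)^H+\frac{C_H\,\omega}{\eta^4}.$$
The four terms bound the following events.

- $|x_{t-K}|>R$. On $\{K=k\}$ this forces $|x_{t-k}-w_{t-k}|>R-1$, an event independent of $\{K=k\}$.
- $|x_{t-K}|\le R$ and $|Y_t-\widehat x_t|>\eta$.
- $K>H$.
- $K\le H$ and $|x_t-Y_t|>\eta$.

The sum is at most $\sum_kq(1-q)^{k/2}\beta_k^{1/2}$, which tends to zero with $q$. Choose $R$, then $h$, then $H$, then $\omega$. This makes $x_t-\widehat x_t$ small in probability, uniformly in $t$. The fourth-moment bounds and the Lipschitz continuity of $\kappa$ give the claim.

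*Proof of 2).* Fix $\lambda^+<\alpha'<\alpha$. Put $a=e^{-\alpha T}$, $\eta=(\alpha-\alpha')/5$ and $Q=[-T,T]^n$. By [17, Theorem 1.1] (see also [18]), a function in the unit ball of $C^r([0,1]^n)$ is approximated uniformly within $Cd^{-2r/n}$ by a ReLU network of bounded width and depth $O(d\log d)$.

Rescaling gives a network $\widehat f$ of size $T^Ca^{-n/(2r)}$ with $|\widehat f-f|\le a$ on $Q$. Piecewise-linear interpolation gives a network $\widehat\kappa$ of size $T^C$ with $|\widehat\kappa-\kappa|\le T^{-2}$ on $Q$. We make both vanish at zero and precompose them with the projection onto $Q$. Define
$$\widehat x_t=\widehat f(\widehat x_{t-1})+B\widehat\kappa(\widehat x_{t-1})+w_t,\qquad \widehat x_0=w_0,\qquad u_t=\widehat\kappa(\widehat x_t).$$
Unrolling this recursion on a window of length $T$ gives a finite-memory REN of size $T^Ca^{-n/(2r)}$ with the same outputs for $t<T$.

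Until it first leaves $Q$, the process $\widehat x$ obeys (4) with $v_t=w_t+O(1)$. So it leaves $Q$ before time $T$ with probability $O(T^{-4})$. Since $|u_t|\le CT$ always, $u_t$ and $x_t$ have bounded fourth moments for $t<T$. Comparing Gaussian transitions step by step shows that $\widehat x_{T-1:0}$ is within $o(1)$ in TV of the chain $X$ started at $w_0$. Hence, with probability tending to one, $\widehat x$ stays in $Q$ and its Jacobian products satisfy Lemma 1(a) with exponent $\alpha'$.

On this event, $\delta_t=x_t-\widehat x_t$ satisfies $\delta_0=0$ and $|\delta_{t+1}-Df(\widehat x_t)\delta_t|\le a+C|\delta_t|^2$. For large $T$, induction gives $|\delta_t|\le ae^{2\eta T+\alpha't}$, because
$$|\delta_t|\le\sum_{i<t}e^{\eta T+\alpha'(t-i)}(a+C|\delta_i|^2)\le Tae^{\eta T+\alpha't}\big(1+Cae^{(4\eta+\alpha')T}\big).$$
Thus $\max_{t<T}|\delta_t|\to0$ in probability, and $D_T\to0$. Finally, let $\alpha\downarrow\lambda^+$. ∎

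A contracting plant has $\lambda<0$ for every $\kappa$. Part 1 needs much less: contraction on average, and only along the desired trajectories.

## IV. Beyond the Threshold: Exponential Size Is Necessary

Two restrictions are needed for a converse. First, the feedback must depend on the state enough to matter, since $\kappa=0$ is trivially realized whatever $\lambda$ is.

**Assumption 2 (Detectability).** If two solutions of $X_t=f_\kappa(X_{t-1})+w_t$ have the same disturbances for $t\ge1$ and the same inputs $\kappa(X_t)$ for $t\ge0$, then their difference tends to zero.

This holds if $\kappa$ is injective, and also if the closed loop is contracting.

Second, a network might contain an exact copy of a special plant. We therefore consider typical plants, in the spirit of prevalence [19]. Fix a nonzero smooth $\varphi:\mathbb R^n\to[-\frac12,\frac12]$, supported inside the open unit cube and odd about its center. Given $f_0\in\mathcal C^r$ and $\varsigma>0$, put $a_j=\varsigma j^{-2}2^{-rj}$ and
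$$f(x)=f_0(x)+\varsigma(G_1x+G_2\sin x)+e_1\sum_{j\ge1}a_j\sum_{c\in\mathbb Z^n}\sigma_{j,\,c\bmod2^j}\,\varphi(2^jx-c).\tag{7}$$
Here $e_1$ is the first basis vector and the sine acts entrywise. The entries of the matrices $G_1,G_2$ are uniform on $[-1,1]$. The $2^{nj}$ coefficients of level $j$ are uniform on $\{0,1\}$. All these variables are independent. The range $\mathcal P$ of (7) is a compact subset of $\mathcal C^r$ within distance $C\varsigma$ of $f_0$.

**Theorem 2.** Fix $f_0\in\mathcal C^r$, $B$ and $\varsigma>0$. Almost surely, the plant (7) has the following property. For every $\kappa$ such that Assumptions 1 and 2 hold,
$$\lim_{\varepsilon\downarrow0}\liminf_{T\to\infty}\frac{\log N_\varepsilon(T)}T=\lim_{\varepsilon\downarrow0}\limsup_{T\to\infty}\frac{\log N_\varepsilon(T)}T=\frac{n\,\lambda(f,\kappa)^+}{2r}.$$
The lower bound also holds for RENs outside $\mathcal L_2$.

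We first show that no causal operator, of any complexity, serves two plants that differ at a scale larger than $e^{-\lambda T}$. We then count the operators that small RENs can produce.

### A. One operator cannot serve two plants

Call $g,g'\in\mathcal P$ *$j$-separated* if their coefficients agree except at level $j$, where at least a quarter of them differ. Then $g'-g=a_j\zeta e_1$ for a periodic function $\zeta$. Let $\iota$ reflect each grid cube of side $2^{-j}$ through its center. There is $c_0>0$, depending only on $\varphi$ and $n$, such that
$$|\zeta|\le\tfrac12,\qquad\zeta\circ\iota=-\zeta,\qquad\mathbb P\big(|\zeta(\bar x+w_0)|\ge c_0\big)\ge c_0\quad\text{for all }\bar x.\tag{8}$$
The last bound holds because the periodized Gaussian density is bounded below.

Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of the noise. Let $\mu_T(g,\mathcal M)$ be the law of $(x_\tau,u_\tau)$ when the plant $g$ receives $u_t=\mathcal M_t(w_{t:0})$. For $\alpha>0$, let $j(T)$ be the largest $j$ with $a_j\ge e^{-\alpha T}$. Then $2^{nj(T)}=e^{(n\alpha/r+o(1))T}$.

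**Definition 1.** Let $U$ be open in $\mathcal P$, and let $O$ be an open set of probability measures on $\mathbb R^{n+m}$. The pair $(U,O)$ is *$\alpha$-exclusive* if there is $k$ such that, for all large $T$, no causal $\mathcal M$ has $\mu_T(g,\mathcal M)\in O$ for $k$ pairwise $j(T)$-separated plants $g\in U$.

**Proposition 1.** Let $f\in\mathcal P$ be irreducible, let Assumptions 1 and 2 hold, and let $0<\alpha<\lambda$. Let $\mu$ be the law of $(X,\kappa(X))$ for $X\sim\pi$. Then some $\alpha$-exclusive pair has $f\in U$ and $\mu\in O$.

*Proof.* Suppose that no such pair is exclusive with $k=2$. Along a sequence $T\to\infty$, there are then $j(T)$-separated plants $g,g'\to f$ and operators $\mathcal M$ with $\mu_T(g,\mathcal M)\to\mu$ and $\mu_T(g',\mathcal M)\to\mu$. Drive both plants with the same noise, and hence the same input. Put $a=a_{j(T)}$ and $\delta_t=x'_t-x_t$. The input cancels:
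$$\delta_{t+1}=g'(x_t+\delta_t)-g'(x_t)+a\zeta(x_t)e_1.\tag{9}$$

*Step 1: $\delta_\tau\to0$ in probability.* The laws of $(x_\tau,x'_\tau,u_\tau)$ are tight. Any weak limit $(x,x',u)$ has $u=\kappa(x)=\kappa(x')$. Shifting $\tau$ by one changes the law of the pair of states by at most $1/T$ in TV. So $(f_\kappa(x)+w,f_\kappa(x')+w)$ has the law of $(x,x')$, for an independent Gaussian $w$. This yields a stationary pair of closed-loop trajectories with the same disturbances and inputs. Assumption 2 and stationarity force $x=x'$.

*Step 2: along the ideal chain, small differences grow.* Fix $\alpha'\in(\alpha,\lambda)$, $\beta>0$ and $R$. Let $\Delta_i$ solve (9) with $X_i$ in place of $x_i$, from a deterministic $\Delta_1$. We claim that there are $H$ and $\delta_*>0$ such that, for large $T$,
$$\mathbb P_x\big(|\Delta_{H+1}|\ge e^{\alpha'H}(a+|\Delta_1|)\big)\ge1-\beta\quad\text{if }|x|\le R,\ |\Delta_1|\le\delta_*.\tag{10}$$
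By (5), it suffices to prove this under $\mathbb P_\pi$ for arbitrary $\beta$.

Let $\nu_i$ be independent uniform signs, and put
$$y=A_{H:1}\Delta_1+a\sum_{i=1}^H\nu_i\,\zeta(X_i)A_{H:i+1}e_1.$$
Replace $X_i$ by $\iota X_i$ whenever $\nu_i=-1$. For fixed $H$, this changes the law of $X_{H:1}$ by $o(1)$ in TV. Indeed, that law has a density, and $\iota$ preserves Lebesgue measure and tends uniformly to the identity. Moreover, $Dg'\to Df$ uniformly and $Df$ is Lipschitz. By (8), the resulting $\Delta_{H+1}$ therefore differs from $y$ by at most $C_H(\delta_*+o(1))(a+|\Delta_1|)$.

It remains to find $H$, independent of $T$ and $\Delta_1$, such that $|y|\ge2e^{\alpha'H}(a+|\Delta_1|)$ with probability at least $1-\beta/2$. Put $\eta=(\lambda-\alpha')/5$.

Suppose first that $|\Delta_1|\ge ae^{3\eta H}$. By Lemma 1, with probability tending to one as $H\to\infty$, the first term of $y$ has norm at least $e^{(\lambda-\eta)H}|\Delta_1|$. The second has norm at most $aHe^{(\lambda+\eta)H}\le He^{(\lambda-2\eta)H}|\Delta_1|$. The first term dominates, which suffices.

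Suppose next that $|\Delta_1|<ae^{3\eta H}$. Fix $k$ with $k^{-1/2}\le\beta/6$. By (8), there is $i_0$ such that, with probability at least $1-\beta/6$, at least $k$ indices $i\le i_0$ have $|\zeta(X_i)|\ge c_0$. For large $H$, Lemma 1(b) and stationarity give $|A_{H:i+1}e_1|\ge e^{(\lambda-\eta)H}$ for all $i\le i_0$, with probability at least $1-\beta/6$.

We now use Kleitman's theorem [20]: a randomly signed sum of $k$ vectors of norm at least $d$ lies in a given open ball of radius $d$ with probability at most $2^{-k}\binom k{\lfloor k/2\rfloor}\le k^{-1/2}$. Apply it conditionally on $X$ and the other signs. With probability at least $1-\beta/2$,
$$|y|\ge c_0ae^{(\lambda-\eta)H}\ge\tfrac{c_0}2e^{(\alpha'+\eta)H}(a+|\Delta_1|).$$
Taking $H$ large and then $\delta_*$ small proves (10). We also arrange $e^{\alpha'H}\delta_*<1$.

*Step 3: occasional deviations cannot undo the growth.* Let
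$$V_t=\log\min\{1,a+|\delta_t|\}\in[-\alpha T,0].$$
Enlarge $L\ge2$ so that $1/L$ is a lower Lipschitz constant for all plants near $f$. By (9), $a+|\delta_{t+1}|\ge a/2+|\delta_t|/L$. Hence $V_{t+1}\ge V_t-\log L$, whatever the controller does.

Put $d_t=g(x_t)+Bu_t-f_\kappa(x_t)$. Since $\mu_T(g,\mathcal M)\to\mu$, we have $d_\tau\to0$ in probability. Given $w_{t:0}$, the vector $\delta_{t+1}$ is known. Comparing Gaussian transitions step by step, the conditional law of $x_{t+H:t+1}$ is within
$$\sum_{i=t}^{t+H-1}\mathbb E\big[\min\{1,|d_i|\}\mid w_{t:0}\big]$$
in TV of the law of $X_{H:1}$ under $\mathbb P_{x_t}$.

Choose $R$ with $\pi(|x|\ge R)\le\beta$. By Step 1 and (10), the inequality $V_{t+H+1}-V_{t+1}\ge\alpha'H$ fails for an expected number of at most $(2\beta+o(1))T$ times $t<T-H$. The sum of these increments telescopes to at most $H\alpha T$. Dividing by $HT$ and letting $T\to\infty$ gives
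$$\alpha\ge\alpha'-2\beta(\alpha'+\log L),$$
which is false for small $\beta$. ∎

### B. Counting networks

Comparing families of bump functions with a VC-dimension bound is a standard method in approximation theory [17], [18]. We apply it to the unrolled REN.

**Proposition 2.** Let $(U,O)$ be $\alpha$-exclusive and let $0<\gamma<n\alpha/(2r)$. Almost surely, the following holds for the plant (7). If $f\in U$ and $O'$ is at positive distance from the complement of $O$, then for all large $T$ no REN of size at most $e^{\gamma T}$ satisfies both $\mu_T(f,\mathcal M)\in O'$ and $\mathbb E|u_\tau|^2\le T$.

*Proof.* We use two published bounds.

- A class of sets with $d$ real parameters, defined by a Boolean combination of $S$ polynomial inequalities of degree at most $D$, has VC dimension at most $2d\log_2(8eDS)$ [21].
- A class of $[0,1]$-valued functions whose subgraphs have VC dimension $v$ has, for every probability measure, an $L^1$ cover of radius $h$ with at most $e(v+1)(2e/h)^v$ elements [22].

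Let $N=e^{\gamma T}$. There are at most $e^{CN\log N}$ choices of the dimensions and zero pattern of $W$. Fix one. Including the biases up to time $T-1$, there are at most $CNT$ real parameters.

There are at most $2^{NT}$ activation patterns of the neurons over the horizon. For each of them, (3) is a linear system with at most $CNT$ unknowns. It is nonsingular, because well-posedness makes $z\mapsto z-D_{11}\operatorname{ReLU}(z)$ injective on every orthant. By Cramer's rule, the subgraph of each coordinate of $u_t$ is described by at most $CNT2^{NT}$ polynomial inequalities of degree at most $CNT$. The VC dimension is therefore at most $C(NT)^2$.

Clip each of the $mT$ output coordinates to $[-T^2,T^2]$, and cover it in $L^1$ at radius $e^{-2T^2}$ by functions of $w_{t:0}$. Taking products, and then the union over zero patterns, gives a family $\mathcal D_T$ of causal operators with
$$\log|\mathcal D_T|\le CN^2T^5.$$
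This family does not depend on the plant.

If a REN has $\mathbb E|u_\tau|^2\le T$, clipping occurs with probability at most $T^{-2}$. By Markov's inequality, some member of $\mathcal D_T$ has all its outputs within $e^{-T^2}$ of those of the REN, with probability $1-o(1)$. The corresponding states then differ by at most $e^{CT-T^2}$. So the two measures $\mu_T$ are within $o(1)$ of each other, uniformly. It thus suffices to show that, almost surely on $\{f\in U\}$ and for large $T$, no member of $\mathcal D_T$ has $\mu_T\in O$.

Fix $\mathcal M\in\mathcal D_T$, and condition on all coefficients except those of level $j=j(T)$. The patterns for which $f\in U$ and $\mu_T(f,\mathcal M)\in O$ contain no $k$ pairwise separated ones. They are therefore covered by $k-1$ Hamming balls of relative radius $1/4$. By Hoeffding's inequality, their probability is at most $k\exp(-2^{nj}/8)$. Since $2\gamma<n\alpha/r$, the series $\sum_T|\mathcal D_T|\exp(-2^{nj(T)}/8)$ converges. The Borel–Cantelli lemma completes the proof. ∎

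### C. Proof of Theorem 2

The upper bound, and hence the case $\lambda\le0$, follows from Theorem 1.

The plant (7) is almost surely irreducible. Indeed, $Df(0)$ and $Df(1,\dots,1)$ have a joint density. The first has distinct eigenvalues almost surely, and so has finitely many invariant subspaces. The second preserves each nontrivial one with conditional probability zero.

Fix a rational $\alpha>0$. Consider all pairs $(g,\mu)$ arising from an irreducible $g\in\mathcal P$ and a feedback that satisfies Assumptions 1 and 2 with exponent greater than $\alpha$. By Proposition 1, they are covered by sets $U\times O$ with $(U,O)$ $\alpha$-exclusive. The ambient space is separable and metric, so countably many such sets suffice. Discard the null sets of Proposition 2 for these sets and all rational $\alpha,\gamma$.

Take a remaining plant $f$, an admissible $\kappa$, and rationals $0<\alpha<\lambda$ and $0<\gamma<n\alpha/(2r)$. Then $(f,\mu)$ lies in one of the chosen sets $U\times O$. Let $O'$ be a ball around $\mu$ at positive distance from the complement of $O$.

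If $D_T\le1$, then (4) for $f_\kappa$ gives $\mathbb E(|x_\tau|^2+|u_\tau|^2)\le C$. If moreover $T\to\infty$ and $D_T\to0$, every weak limit of $\mu_T$ lies on the graph of $\kappa$ and has an invariant first marginal, so it equals $\mu$. Hence there is $\varepsilon>0$ such that, for large $T$, $D_T\le\varepsilon$ implies $\mu_T\in O'$. Proposition 2 gives $N_\varepsilon(T)>e^{\gamma T}$ for large $T$. Let $\alpha\uparrow\lambda$ and $\gamma\uparrow n\alpha/(2r)$. ∎

**Remark 1 (Other activations).** The lower bound uses the activation function only through a VC bound. For $\tanh$ RENs with strictly lower-triangular $D_{11}$, the bound is $C(NT)^4$ by [23, Theorem 8.14]. Proposition 2 and the lower bound of Theorem 2 then hold with $4r$ in place of $2r$. Theorem 3 below holds unchanged.

## V. A Plant That Small Networks Cannot Boost

Theorem 2 concerns small tolerances. We now show that the lost performance can be large. Identify $\mathbb R^2$ with $\mathbb C$, take $B=I$ and $\rho\in(0,1)$, and let
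$$f_s(z)=\rho z\,e^{\mathrm is\theta(z)},\qquad\theta(z)=\log(1+|z|^2).$$
This map lies in $\mathcal C^r$ and satisfies $|f_s(z)|=\rho|z|$. Its inverse has Lipschitz constant at most $(1+2s)/\rho$. Shear of this kind is a known source of noise-induced chaos [24]. We use the minimum-variance cost
$$J_T=\frac1T\sum_{t=1}^T\mathbb E|x_t|^2=2+\frac1T\sum_{t=0}^{T-1}\mathbb E|f(x_t)+u_t|^2.$$
The optimal feedback is $\kappa=-f$, which gives $x_t=w_t$.

Both sides of the threshold occur in this family. Up to a rotation, $Df_s(w)$ is $\rho$ times a shear of size $c=2s|w|^2/(1+|w|^2)$ in a uniformly distributed direction. Averaging over the direction gives, for every unit vector $v$,
$$\mathbb E\log|Df_s(w)v|=\log\rho+\tfrac12\mathbb E\log(1+c^2/4).$$
This value is therefore $\lambda(f_s,-f_s)$. It increases from $\log\rho<0$ to $+\infty$ with $s$.

**Theorem 3.** Fix $\rho\in(0,1)$, $J<2/(1-\rho^2)$ and $\gamma>0$. Draw $f$ from (7) with $f_0=f_s$ and with $\varsigma=\varsigma(s)$ so small that $\mathcal P$ lies within $s^{-2}$ of $f_s$. For all sufficiently large $s$, the following statements hold.

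1. The operator $\mathcal M=0$ gives $J_T\le2/(1-(\rho+s^{-2})^2)$.
2. The memoryless Lipschitz operator $u_t=-f(w_t)$ gives $J_T=2$.
3. Almost surely, for all large $T$, every REN of size at most $e^{\gamma T}$ has $J_T>J$.

We need an estimate showing that the shear separates nearby states and then decorrelates them.

**Lemma 2.** Let $s\to\infty$, let $\bar x=\bar x_s$ and $\delta=\delta_s\ne0$ be bounded, and put $x=\bar x+w_0$.

(a) $\mathbb P\big(|f_s(x+\delta)-f_s(x)|<s^{-1/4}\min\{1,s|\delta|\}\big)\to0$.

(b) If $s|\delta|\to\infty$, then $\mathbb E[\chi(x,x+\delta)\langle f_s(x),f_s(x+\delta)\rangle]\to0$ for every continuous $\chi$ with compact support.

*Proof.* Pass to a subsequence on which $\bar x$ converges, $\delta\to\delta_\infty$, $\delta/|\delta|\to v$, and $\omega=s|\delta|\to\omega_\infty\in[0,\infty]$. The functions $\psi_\delta(z)=(\theta(z+\delta)-\theta(z))/|\delta|$ converge locally in $C^2$ to
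$$\psi(z)=\int_0^1\langle\nabla\theta(z+t\delta_\infty),v\rangle\,dt.$$
This function is real analytic, positive at $v$, and tends to zero at infinity. So its level sets and its critical set are null. We have
$$|f_s(x+\delta)-f_s(x)|=\rho\,\big|(x+\delta)e^{\mathrm i\omega\psi_\delta(x)}-x\big|.$$

If $\omega_\infty<\infty$, this quantity divided by $\omega$ converges to $\rho|x|\,|e^{\mathrm i\omega_\infty\psi(x)}-1|/\omega_\infty$, read as $\rho|x||\psi(x)|$ when $\omega_\infty=0$. The limit is almost surely positive, which gives (a).

If $\omega_\infty=\infty$, integration by parts gives $\int h\,e^{\mathrm il\omega\psi_\delta}\to0$ for integers $l\ne0$ and smooth $h$ with compact support in $\{\nabla\psi\ne0\}$. By density, the same holds for all $h\in L^1$. So $e^{\mathrm i\omega\psi_\delta(x)}$ becomes uniform on the circle and independent of $x$. This gives both (a) and (b). ∎

*Proof of Theorem 3.* Statement 1 follows from $|f(x)|\le(\rho+s^{-2})|x|$. For statement 2, induction gives $x_t=w_t$.

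For statement 3, fix $\alpha>r\gamma$, and choose $J'$ and $k$ with
$$J<J'<\frac2{1-(1-1/k)\rho^2}.$$
Let $O_s$ be the set of measures with $\int\min\{|x|^2,s\}<J'$. The bound $J_T\le J$ gives $\mathbb E|u_\tau|^2\le C$ and $\int\min\{|x|^2,s\}\,d\mu_T\le J$. The latter keeps $\mu_T$ at a positive distance from the complement of $O_s$. By Proposition 2, it suffices to show that $(\mathcal P,O_s)$ is $\alpha$-exclusive for large $s$.

Suppose not. Along a sequence $s\to\infty$, there are horizons $T=T(s)$, as large as we please, and operators that have $\mu_T\in O_s$ on $k$ pairwise $j(T)$-separated plants $g_1,\dots,g_k$. Their states $x^i_\tau$ are tight as $s\to\infty$. So are $x^i_{\tau+1}$, $x^i_\tau-w_\tau$ and $u_\tau$.

*Step 1: any two of the trajectories separate.* Let $\delta_t$ be their difference, which obeys (9). Put
$$V_t=\log_s\min\{s^{-1/2},a+|\delta_t|\},\qquad Z=[c_0a/2,\ s^{-3/4}].$$
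For large $s$, the lower Lipschitz bound gives $V_{t+1}-V_t\ge-2$ always. The vectors $\delta_t$ and $x_t-w_t$ are determined by $w_{t-1:0}$. So Lemma 2(a) shows that, with probability tending to one,
$$a+|\delta_{\tau+1}|\ge\tfrac12\big(a+\min\{s^{-1/4},s^{3/4}|\delta_\tau|\}\big).$$
On this event $V_{\tau+1}-V_\tau\ge-o(1)$, and the increment is at least $1/4-o(1)$ if $|\delta_\tau|\in Z$. On the other hand, telescoping gives $\mathbb E(V_{\tau+1}-V_\tau)\le\alpha/\log s\to0$. Hence $\mathbb P(|\delta_\tau|\in Z)\to0$.

Now suppose $|\delta_t|<c_0a/2$, and write (9) as $\delta_{t+1}=F(x_t)$. With constants depending on $s$, (8) gives
$$|F(x)|\le C_sa,\qquad|F(x)-F(\iota x)|\ge2a|\zeta(x)|-C_s2^{-j(T)}a.$$
So for $T(s)$ large and $|\zeta(x)|\ge c_0$, at least one of $|F(x)|$ and $|F(\iota x)|$ lies in $Z$. The map $\iota$ changes a Gaussian law of unit covariance by $O(2^{-j(T)})$ in TV. Therefore $|\delta_{t+1}|\in Z$ with conditional probability at least $c_0/3$. It follows that $\mathbb P(|\delta_\tau|<c_0a/2)\to0$. Altogether, $s|\delta_\tau|\to\infty$ in probability.

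*Step 2: one input cannot cancel $k$ uncorrelated vectors.* Let $((x^i,y^i)_{i\le k},u)$ be a weak limit of $((x^i_\tau,g_i(x^i_\tau))_{i\le k},u_\tau)$. Then $|y^i|=\rho|x^i|$ and $\mathbb E|x^i|^2\le J'$. Also, $x^i$ has the law of $y^i+u+w$ for an independent standard Gaussian $w$.

By Step 1 and Lemma 2(b), $\mathbb E[\chi(x^i,x^l)\langle y^i,y^l\rangle]=0$ for $i\ne l$. Dominated convergence gives $\mathbb E\langle y^i,y^l\rangle=0$. So $\bar J=\frac1k\sum_i\mathbb E|x^i|^2$ satisfies
$$\bar J=2+\frac1k\sum_i\mathbb E|y^i+u|^2\ge2+\frac1k\sum_i\mathbb E|y^i|^2-\mathbb E\Big|\frac1k\sum_iy^i\Big|^2=2+\Big(1-\frac1k\Big)\rho^2\bar J.$$
This contradicts $\bar J\le J'$. ∎

As $\rho\uparrow1$, the ratio between the cost of such networks and the optimal cost can be made arbitrarily large. Yet the optimal operator is a smooth static map, which ReLU networks approximate uniformly on bounded sets. Good approximation of the operator, the topic of [1, Remark 2], therefore need not give good performance uniformly in the horizon.

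**Remark 2 (Feeding back the state removes the obstruction).** On the same plants, let $\chi$ be a continuous $[0,1]$-valued cutoff with compact support. Let $\widehat f$ be a bounded ReLU network within $\eta\le1$ of $\chi f$, and set
$$u_t=-\min\{1,G|\widehat w_t|\}\,\widehat f(x_t).$$
This is a MAD policy [8]. It preserves $\ell_p$-stability because $|u_t|\le C|w_t|$. Moreover,
$$|f(x_t)+u_t|\le\big(1-\chi(x_t)\min\{1,G|w_t|\}\big)|f(x_t)|+\eta.$$
So the fourth moments of $x_t$ are bounded uniformly in $t,G,\chi,\eta$. Hence $\sup_TJ_T\to2$ as $G\to\infty$, $\chi\uparrow1$ and $\eta\to0$. A network of fixed size that sees the state is nearly optimal at every horizon.

## VI. Conclusion

The IMC parametrization loses no stabilizing policy, but the cost of realizing a policy in it depends on a conditional Lyapunov exponent. For the plants and networks considered here, a negative exponent allows one network to serve all horizons. Under detectability, a positive exponent forces exponential size on typical plants. The exponent can be estimated by simulating the desired closed loop, and so indicates when the state should be supplied to the network.

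Several cases remain open. At $\lambda=0$ we prove subexponential size but do not decide boundedness. The lower bounds concern an exact internal model and almost every plant in (7), so they do not cover every plant given by a short formula. They also use invertible dynamics and nondegenerate Gaussian noise. Without these properties, a controller might resynchronize the plant cheaply, and the threshold could differ.
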